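# Readability of Lineage and Near-Optimal Query Answering in Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A query that is #P-hard on tuple-independent databases is still easy on databases where its lineage is read-once. We prove an approximate converse. For every fixed union of conjunctive queries, every database with $n$ tuples and every $s\ge2$, at least one of two things holds. Either the lineage has a monotone formula that reads each tuple $(s\log n)^{O(1)}$ times, or counting independent sets in arbitrary $s$-vertex graphs reduces to evaluating the query on this one database under varying probabilities. For conjunctive queries without self-joins, the formula is a disjunction of $(s\log n)^{O(1)}$ read-once formulas. Hence, if counting independent sets requires circuits of size $2^{s^{\Omega(1)}}$, every class of databases that is tractable for all probabilities has lineage of polylogarithmic readability.

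We then give randomized algorithms that compete with every other algorithm on each individual database, where the competitor's time is its worst case over the probabilities. For acyclic conjunctive queries without self-joins the overhead is polynomial, unconditionally and with the query as part of the input. For every fixed union of conjunctive queries it is quasi-polynomial under the circuit assumption above. These algorithms use universal search and are not intended for practical use.

## 1 Introduction

In a tuple-independent database, each tuple is present with its own probability. The probability of a boolean query is then the probability of its *lineage*, the boolean function that says which sets of tuples satisfy the query. Dalvi and Suciu [7] showed that each union of conjunctive queries (UCQ) is either *safe*, meaning computable in polynomial time, or #P-hard. Their classification concerns the worst database. On other databases an unsafe query can be easy.

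**Example 1.** Consider $Q()\ {:}{-}\ R(x),S(x,y),T(y)$. Let $S$ be the edge set of a bipartite graph $H$, and give its tuples probability 1. Writing $+$ for disjunction and juxtaposition for conjunction, the lineage becomes

$$f_H=\sum_{uv\in E(H)}x_ux_v .$$

If $H$ is a forest of stars, $f_H$ can be written with each variable occurring once, and its probability is easy to compute. If $H$ is a long path, no such *read-once* form exists, but dynamic programming works. If $H$ is a subdivided clique, the probabilities can encode #P-hard problems.

Roy, Perduca and Tannen [18], and independently Sen, Deshpande and Getoor [20], gave algorithms for conjunctive queries without self-joins that succeed whenever the lineage is read-once. The authors of [18] point out that paths escape this approach, and they raise the question of classifying complexity by query and database together. This leads to the following problem.

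**Problem.** What must the lineage look like on a class of databases where a query is tractable? Can one algorithm be efficient on all such classes?

Our first result shows that small readability is necessary for tractability. Fix any UCQ. Given a database and an integer $s$, we either write the lineage so that each tuple occurs $(s\log n)^{O(1)}$ times, or fix some tuples to true or false so that what remains is $f_H$ for a subdivision $H$ of the clique $K_s$ (Theorem 1). Nothing is assumed about the database.

It follows that the query is #P-hard, under randomized reductions, on every class in which databases of large readability can be constructed efficiently. Moreover, under a circuit lower bound for #P, stated as (H) in Section 2, all tractable classes have polylogarithmic readability. For conjunctive queries without self-joins, their lineages are then disjunctions of polylogarithmically many read-once functions.

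Our second result addresses the second question (Theorem 2). For acyclic conjunctive queries without self-joins, one randomized algorithm runs in expected polynomial time on *every* tractable class of query–database pairs. For an arbitrary fixed UCQ, assuming (H), one algorithm runs in expected quasi-polynomial time on every tractable class. Both algorithms have bounded error on all inputs, and neither is told the class.

The two results are connected by program checking. We show that a program's claimed probabilities can be verified by calling it on the *same database* with other probabilities. For acyclic queries this follows from the join tree. For general UCQs we build a checker from a formula of small readability, which Theorem 1 supplies unless the database is hard anyway. Universal search then finds a fast program if one exists.

We do not obtain a structural dichotomy, since small readability is not sufficient for tractability. We also show that the tractable classes are not captured by DPLL-style model counting, even for conjunctive queries without self-joins (Proposition 1).

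**Roadmap.** Section 2 fixes terminology. Section 3 proves the readability theorem, and Section 4 gives the checkers and the algorithms. Section 5 examines their limits and compares them with other methods. Sections 6 and 7 cover related work and open problems. The remaining proofs are in the appendices.

## 2 Preliminaries

A **database** $I$ is a set of $n\ge 2$ tuples over the schema of the query. We identify tuples with boolean variables, and subsets of $I$, called **worlds**, with truth assignments. Values are encoded with logarithmically many bits. Logarithms are to base 2.

A **UCQ** $Q$ is a disjunction of boolean conjunctive queries, each with at least one atom. Constants and self-joins are allowed. We write $k$ for the largest number of atoms in a disjunct. A conjunctive query is **acyclic** if its atoms can be arranged in a *join tree*, in which the atoms containing any given variable form a subtree. A set of atoms is **hierarchical** if, for any two variables, the sets of atoms containing them are nested or disjoint. We write $\mathrm{Var}(\cdot)$ for the variables of an atom or formula.

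The **lineage** $f$ has $f(x)=1$ exactly when the world $x$ satisfies $Q$. A **witness** is a satisfying world with at most $k$ tuples. There are at most $n^k$ witnesses, and every satisfying world contains one. For rational probabilities $p\in[0,1]^I$, the probability of $Q$ is

$$P(p)=\sum_{x\subseteq I}f(x)\prod_{t\in x}p_t\prod_{t\notin x}(1-p_t).$$

This polynomial has integer coefficients. Over any field, it is the unique multilinear polynomial that agrees with $f$ on $\{0,1\}^I$. A **restriction** of $f$ or $P$ fixes some variables to 0 or 1.

A **formula** is a tree with tuples at the leaves, whose inner nodes are sums or products with at least two children. It is **read-$r$** if no tuple labels more than $r$ leaves. The **readability** of $f$ is the least $r$ for which it has a read-$r$ formula [10]. The **degree** of a leaf is 1, that of a sum is the maximum over its children, and that of a product is the total over its children. If a formula of degree $d$ is true in a world, then some $d$ or fewer tuples of that world already make it true.

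A query is **tractable on a class** $\mathcal C$ of databases if some randomized polynomial-time algorithm returns $P(p)$ exactly, with probability at least $2/3$, for all $I\in\mathcal C$ and all $p$. The class need not be decidable, and the algorithm may behave arbitrarily outside it. Tractable classes of query–database pairs are defined in the same way.

To compare algorithms on one database, let $(Q,I,p)$ be an input of length $L$ and let $\mathcal A$ be any randomized algorithm. Its **cost** $\tau_{\mathcal A}$ is the least $\tau\ge1$ with the following property: for this $Q$ and $I$, and every probability vector with denominators at most $40L^2$, $\mathcal A$ returns the correct value within $\tau$ steps with probability at least $2/3$. If there is no such $\tau$, the cost is infinite. The symbol $c_{\mathcal A}$ denotes constants that may depend on $\mathcal A$, and on $Q$ when $Q$ is fixed.

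Counting independent sets is #P-complete [17]. Some of our statements assume the following.

> **Hypothesis (H).** There is $\delta>0$ such that, for all sufficiently large $s$, boolean circuits that count the independent sets of $s$-vertex graphs have size at least $2^{s^\delta}$.

Finally, $K_s^\ell$ is the clique $K_s$ with each edge replaced by a path of $\ell$ edges. Its original vertices are the **branch vertices**. For even $\ell$ it is bipartite, and we put the branch vertices on the left.

## 3 Computing a Formula of Small Readability

Throughout this section $Q$ is a fixed UCQ, and hidden constants depend only on $Q$. Let $a\ge1$ bound the arities, and put $\nu=k^2a$.

**Theorem 1.** *There are a constant $c$ and a deterministic polynomial-time algorithm that, given $I$ and $2\le s\le n+1$, either succeeds or fails, with the following guarantees.*

1. *On success it outputs formulas with $f=\Phi_1+\dots+\Phi_r$ and $r\le(s\log n)^c$. Each $\Phi_i$ is read-$k$ and has degree at most $k$. If $Q$ is a conjunctive query without self-joins, each $\Phi_i$ is read-once.*
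2. *On failure, $f_{K_s^\ell}$ is a restriction of $f$, up to renaming, for some $\ell=O(\log^3n)$ with $\ell\equiv4\pmod 6$. Such a restriction can be found in expected polynomial time.*

The algorithm repeatedly selects a large, regular family of witnesses and describes it by a minimal pattern. A hierarchical pattern gives one formula $\Phi_i$. Copies of a non-hierarchical pattern can be assembled into a subdivided clique. The construction uses an integer threshold $m\ge2$, which we choose in Section 3.3.

### 3.1 Regular Families of Witnesses

The *shape* of a witness is obtained by replacing its distinct values by distinct variables, leaving the constants of $Q$ unchanged. There are $O(1)$ shapes up to renaming. If a witness has shape $W$, with variable set $Y$, we represent it by one injective map $h$ on $Y$ such that the witness is $h(W)$. The values of $h$ are not constants of $Q$, and $|Y|\le ka$.

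For a random map $h$, a set $X$ of variables and a variable $z$, define

$$\mathrm{guess}(z\mid X)=\sum_b\max_d\Pr[\,h|_X=b,\ h(z)=d\,].$$

This is the best probability of predicting $h(z)$ from $h|_X$.

**Lemma 1.** *From a nonempty set $\mathcal W$ of witnesses one can compute, in polynomial time, a subset $\mathcal F$ of a single shape $W$ with $|\mathcal F|=\Omega(|\mathcal W|/m^\nu)$ and the following property. For $h$ uniform in $\mathcal F$, each $A\in W$ and each $z\in Y$, the number $\mathrm{guess}(z\mid\mathrm{Var}(A))$ is either $1$ or at most $1/m$.*

*Proof.* Start with the most frequent shape. If a pair $(A,z)$ violates the condition, keep only the maps on which a fixed best predictor is correct. This keeps at least a $1/m$ fraction. The number for this pair becomes 1 and stays 1 in all subfamilies. There are at most $\nu$ pairs. ∎

We now add to each atom the variables it determines. Let $Y_A$ be the set of $z$ with $\mathrm{guess}(z\mid\mathrm{Var}(A))=1$. Introduce a relation name $A^+$ with columns $Y_A$, and put

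$$W^+=\{A^+(Y_A):A\in W\},\qquad I^+=\{A^+(h|_{Y_A}):A\in W,\ h\in\mathcal F\}.$$

The *reduct* $\rho(A^+(b))$ is the atom obtained from $A$ by substituting $b$. Taking reducts commutes with homomorphisms. On each relation of $I^+$, the map $\rho$ is an injection into $I$. The entries of any one tuple of $I^+$ are distinct.

A *pattern* is a finite set of atoms over the new relation names whose arguments are variables. A pattern $M$ is a *model* if $\rho(M)$ satisfies $Q$ when its variables are read as distinct new values. If a model has a homomorphism to a pattern, that pattern is a model too.

A pattern $M$ is *spread* if some distribution on homomorphisms $M\to I^+$ satisfies

$$\mathrm{guess}(z\mid\mathrm{Var}(B))\le1/m\quad\text{for all }B\in M\text{ and all variables }z\text{ of }M\text{ outside }B.\tag{1}$$

By Lemma 1, $W^+$ is a spread model.

### 3.2 Minimal Patterns

Fix atoms $R,T$ of a pattern $M$, and a simple bipartite graph $H$ without isolated vertices. The pattern $M[H]$ is the union of one copy of $M$ for each edge $e=uv$, where $u$ is on the left. In that copy a variable $z$ is renamed

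$$
\begin{cases}
z&\text{if it occurs in both }R\text{ and }T,\\
z_u&\text{if it occurs in }R\text{ but not }T,\\
z_v&\text{if it occurs in }T\text{ but not }R,\\
z_e&\text{otherwise.}
\end{cases}
$$

The copies at $u$ share an atom $R_u$, and those at $v$ share an atom $T_v$. Dropping subscripts gives the *folding* homomorphism $M[H]\to M$. Let $\Pi$ be the three-edge path $u_0v_0u_1v_1$.

**Lemma 2.** *If $M$ is spread, so are $M[\Pi]$ and all its subsets.*

*Proof.* Let $\mu$ satisfy (1). Draw $h_1$ from $\mu$. Draw $h_2$ from $\mu$ conditioned on agreeing with $h_1$ on $T$, and then $h_3$ conditioned on agreeing with $h_2$ on $R$. Together they define a homomorphism $M[\Pi]\to I^+$. Each $h_i$ has law $\mu$, and the same joint law results if we start at any one copy and proceed outwards.

Let $B$ be an atom in copy $i$, and let $z$ be outside $B$. If $z$ is in copy $i$, apply (1). Otherwise, proceed outwards from $i$ to the first copy containing $z$. Given everything drawn earlier, this copy has law $\mu$ conditioned on one shared atom, and that atom does not contain $z$. So even all the earlier copies together predict the value of $z$ with probability at most $1/m$. For subsets, take marginals. ∎

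Let $\mathcal M$ be the smallest set of patterns, up to renaming, that contains $W^+$ and has the following closure property: for $M\in\mathcal M$ and any $R,T\in M$, it contains every model with at most $k$ atoms that is a subset of $M[\Pi]$.

Every member of $\mathcal M$ has at most $\nu$ variables and has a homomorphism to $W^+$. The size of $\mathcal M$ is $O(1)$, so each member arises after $O(1)$ applications of Lemma 2. We can therefore compute a distribution satisfying (1) for it in polynomial time. The least nonzero probability starts at $n^{-k}$ or more, and each application leaves at least its cube. Thus all nonzero probabilities are at least some $\eta=n^{-O(1)}$, which is independent of $m$.

Call $M\in\mathcal M$ *minimal* if every $M'\in\mathcal M$ with a homomorphism to $M$ also receives one from $M$. Choose a minimal $M$ with as few atoms as possible. Then **every endomorphism of $M$ is an automorphism**. Indeed, its image is a model contained in $M$, so it lies in $\mathcal M$, and it is again minimal. The image is therefore all of $M$, and the endomorphism permutes the variables.

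**Lemma 3.** *If $M$ is hierarchical, one can compute in polynomial time a read-$k$ formula $\Phi$ of degree at most $k$ that implies $f$ and is true on every witness in $\mathcal F$. For a conjunctive query without self-joins, $\Phi$ is read-once.*

*Proof.* Consider the function

$$\sum_{g:M\to I^+}\ \prod_{B\in M}\rho(g(B)).$$

It implies $f$ because $M$ is a model. Composing $M\to W^+$ with $h\in\mathcal F$ shows that it is true on $h(W)$.

Factor it by recursion on a set of atoms and a partial assignment of variables. If the atoms split into groups sharing no unassigned variable, take the product over the groups. Otherwise, if unassigned variables remain, one of them occurs in all the atoms, because $M$ is hierarchical. Sum over its values. A single ground atom gives a leaf if it belongs to $I^+$, and gives 0 otherwise. At the end, simplify away zeros and nodes with one child.

The degree is $|M|\le k$. An atom $B$ together with its image in $I^+$ determines the choice at every sum above the corresponding leaf. So this pair gives at most one leaf. As $\rho$ is injective on each relation, a tuple of $I$ occurs at most once for each $B\in M$.

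For a conjunctive query without self-joins, a model with at most $k$ atoms has exactly one atom for each of the $k$ tables. Each tuple then occurs at most once. ∎

Suppose instead that $M$ is not hierarchical. Then it has atoms $R,S,T$ and variables $x,y$ such that $x$ occurs in $R$ and $S$ but not $T$, while $y$ occurs in $S$ and $T$ but not $R$. Use these $R,T$ to form $M[H]$. For sets $U$ of left vertices and $V$ of right vertices, obtain $M[H;U,V]$ by deleting the atoms $R_u$ with $u\notin U$ and $T_v$ with $v\notin V$.

**Lemma 4.** *$M[H;U,V]$ is a model if and only if $H$ has an edge between $U$ and $V$.*

*Proof.* Such an edge leaves a full copy of $M$, which is a model.

Suppose there is no such edge. Send $U$ to $u_0$, the other left vertices to $u_1$, $V$ to $v_1$, and the other right vertices to $v_0$. This is a homomorphism $H\to\Pi$. It induces a homomorphism from $M[H;U,V]$ to $Z=M[\Pi;\{u_0\},\{v_1\}]$. It suffices to show that $Z$ is not a model.

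If $Z$ were a model, it would contain some $M'\in\mathcal M$. Folding maps $M'$ to $M$, so minimality gives a homomorphism $g:M\to Z$. Following $g$ by folding gives an automorphism of $M$. After composing $g$ with its inverse, we may assume this automorphism is the identity.

Now $g$ sends every atom to one of its own copies. Necessarily $g(R)=R_{u_0}$ and $g(T)=T_{v_1}$. Hence $g(S)$ contains both $x_{u_0}$ and $y_{v_1}$. This is impossible, since $u_0v_1$ is not an edge of $\Pi$. ∎

### 3.3 Embedding a Subdivided Clique

To apply Lemma 4 inside $I$, we need a copy of $M[K_s^\ell]$ with no accidental equalities between values. We find it using random walks. The next lemma is a standard expander decomposition, proved in Appendix A.

**Lemma 5.** *Let $G$ be a bipartite multigraph with total edge weight at most $1$ and all edge weights at least $\eta\le1/2$. In polynomial time one can delete edges of total weight at most $1/4$ so that the following holds in each remaining component with an edge. Let $\omega$ be its total weight, $d(u)$ the weighted degree, $\pi(u)=d(u)/\omega$, and $\kappa_\ell$ the $\ell$-step transition probability of its random walk. Then*

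$$\kappa_\ell(u,u')\ge\pi(u')/2$$

*for all left vertices $u,u'$ and all even $\ell\ge C\log^3(1/\eta)$, where $C$ is an absolute constant.*

Take the least such $\ell$ with $\ell\equiv4\pmod6$, and set

$$m=4\nu^3s^4\ell^2=O(s^4\log^6n).$$

**Lemma 6.** *If $M$ is not hierarchical, there is an injective homomorphism $M[K_s^\ell]\to I^+$, and one can be found in expected polynomial time.*

*Proof.* Let $\mu$ be the distribution for $M$. Form a bipartite multigraph with the images of $R$ on the left and the images of $T$ on the right. Each $h$ in the support of $\mu$ is an edge of weight $\mu(h)$ from $h(R)$ to $h(T)$. For a left vertex $u$, define

$$b(u)=\sum_{z\notin\mathrm{Var}(R)}\max_d\ \mu\{h:h(R)=u,\ h(z)=d\}.$$

Define $b$ on the right using $T$. By (1), the sum of $b$ over all vertices is at most $2\nu/m$.

Delete the non-injective maps $h$. Two variables in a common atom never receive equal values. Any other two do so with probability at most $1/m$, by (1). So we delete weight at most $\nu^2/m\le1/4$.

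Now apply Lemma 5. Weight at least $1/2$ remains, so some component $G'$, of weight $\omega$, satisfies

$$\sum_{w\in G'}b(w)\le4\nu\omega/m.$$

Consider a step of the walk on $G'$ from a vertex distributed according to $\pi$ on one side. Let $z$ be a variable outside the atom belonging to that side. For any value determined by the past, the probability that the chosen edge gives $z$ this value is at most

$$\sum_w\frac{d(w)}{\omega}\cdot\frac{b(w)}{d(w)}\le\frac{4\nu}{m}.\tag{2}$$

Map $H=K_s^\ell$ to $G'$ at random, as follows. Send the branch vertices independently to left vertices with law $\pi$. Send each subdivided edge, independently, to an $\ell$-step walk conditioned on its two endpoints. Each edge $e$ of $H$ now carries a homomorphism $h_e:M\to I^+$. Adjacent edges agree on their shared atom, and $H$ is connected, so these maps combine into a homomorphism $M[H]\to I^+$.

Take distinct variables $\xi,\xi'$ of $M[H]$. If they lie in a common copy of $M$, their values differ. Otherwise, choose edges $e,e'$ whose copies contain them, and consider the one or two subdivided edges containing $e,e'$. These form either one path or two disjoint paths.

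Compare our distribution on these paths with that of unconditioned walks started from $\pi$, independent in the second case. Each subdivided edge changes the probability of an outcome by a factor $\pi(u')/\kappa_\ell(u,u')\le2$. So it suffices to bound the collision probability for unconditioned walks and multiply by 4.

- *One path.* Traverse it so that $e$ precedes $e'$, which is allowed by reversibility. Consider the first edge after $e$ whose copy contains $\xi'$. The atom shared with the preceding edge does not contain $\xi'$, and the value of $\xi$ is already determined. Thus (2) applies.
- *Two paths.* The variable $\xi'$ does not lie in all copies, so it is absent from the atom at one end of $e'$. View $e'$ as a step from that end. This step is independent of the value of $\xi$, and (2) applies again.

Each pair therefore collides with probability at most $16\nu/m$. There are at most $\nu s^2\ell/2$ variables, so the probability of any collision is at most $2\nu^3s^4\ell^2/m=1/2$. Conditioned walks can be sampled using powers of the transition matrix. Repeat until the map is injective. ∎

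### 3.4 Algorithm Cover

> **Algorithm 1: Cover$(I,s)$**
>
> 1. Let $\mathcal W$ be the set of all witnesses.
> 2. While $\mathcal W$ is nonempty:
>    - Compute $\mathcal F$ by Lemma 1, and choose $M$ as in Section 3.2.
>    - If $M$ is not hierarchical, fail.
>    - Otherwise output the formula of Lemma 3, and remove $\mathcal F$ from $\mathcal W$.

**Correctness.** On success, each output formula implies $f$, and each witness satisfies one of them. Their sum is therefore $f$.

On failure, let $H=K_s^\ell$ and let $\psi$ be the map from Lemma 6. It is injective and avoids the constants of $Q$. Hence it maps $\rho(M[H])$ isomorphically onto a world $J\subseteq I$.

Distinct atoms of $M[H]$ have distinct reducts. To see this, suppose two have the same reduct. The homomorphism to $W^+$ shows that they have the same relation name $A^+$. Their images under $\psi$ are then equal, because $\rho$ is injective on that relation of $I^+$. Since $\psi$ is injective, the atoms are equal.

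Set all tuples outside $J$ to 0. Set all tuples in $J$ to 1, except those corresponding to the atoms $R_u$ and $T_v$. By Lemma 4, the resulting restriction is $f_H$.

**Time Complexity.** Each iteration takes polynomial time and removes at least one witness. It also removes an $\Omega(m^{-\nu})$ fraction of the remaining witnesses. The number of iterations is thus at most $n^k$, and also $O(m^\nu\log n)\le(s\log n)^c$. This proves Theorem 1. ∎

### 3.5 Consequences for Tractability

The following lemma is proved by interpolation in Appendix A.

**Lemma 7.** *Suppose $f_{K_s^\ell}$ is a given restriction of $f$, with $\ell\equiv4\pmod6$. Then the independent sets of any $s$-vertex graph can be counted in polynomial time from at most $n+1$ values of $P$, at probabilities with denominators at most $n+1$.*

Cover cannot fail for $s=n+1$, since a restriction has at most $n$ variables. Let $\Phi_I$ be the sum that it outputs for the least successful $s$. This formula is computable in polynomial time.

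**Corollary 1.** *Let $Q$ be a fixed UCQ.*

1. *Suppose that, given $r$ in unary, one can construct in polynomial time a database in $\mathcal C$ whose lineage has readability at least $r$. Then evaluating $Q$ on $\mathcal C$ is #P-hard under zero-error randomized Turing reductions.*
2. *Assume (H). There is $c'$, depending only on $Q$ and $\delta$, such that for every algorithm $\mathcal A$ and every input, $\Phi_I$ is a sum of at most $c_{\mathcal A}\log^{c'}(L\tau_{\mathcal A})$ of the formulas in Theorem 1(1). In particular, readability is polylogarithmic in $n$ on every tractable class.*

*Proof.* For (1), given a graph with $s$ vertices, construct a database of readability at least $s^{c+1}$. Its size $n$ is polynomial in $s$. For large $s$ we have $k(s\log n)^c<s^{c+1}$, so Cover fails. Find the restriction and apply Lemma 7.

For (2), suppose Cover fails at $s$ and $\tau_{\mathcal A}$ is finite. Hard-wire $I$ and the restriction into the reduction of Lemma 7, and use $\mathcal A$ to evaluate $P$. Amplify its success probability and fix random bits that work for all $s$-vertex graphs. This gives a circuit of size $c_{\mathcal A}(L\tau_{\mathcal A})^{O(1)}$ that counts independent sets. By (H), $s\le c_{\mathcal A}\log^{1/\delta}(L\tau_{\mathcal A})$. The least successful $s$ obeys a bound of the same form, and Theorem 1 gives the claim. ∎

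## 4 Computing the Query Probability

**Theorem 2.** *There are randomized algorithms that return $P(p)$ exactly, with probability at least $2/3$ on every input, and have the following expected running times.*

1. *For acyclic conjunctive queries without self-joins, with the query as part of the input, the time is at most $c_{\mathcal A}(L\tau_{\mathcal A})^{O(1)}$ for every algorithm $\mathcal A$. The exponent is absolute.*
2. *For each fixed UCQ, assuming (H), the time is at most $c_{\mathcal A}\,2^{\log^{c''}(L\tau_{\mathcal A})}$ for every algorithm $\mathcal A$. Here $c''$ depends only on $Q$ and $\delta$.*

On a tractable class, some $\mathcal A$ has $\tau_{\mathcal A}=L^{O(1)}$. The two bounds are then polynomial and quasi-polynomial, respectively.

In both settings we can test in polynomial time whether $f=0$, so assume $f\neq0$. We characterize $P$ by *identities* in an unknown polynomial $G$, of the form

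$$a_1G|_{\sigma_1}+a_2G|_{\sigma_2}+a_3G|_{\sigma_3}=a_0 .$$

Here the $\sigma_i$ are partial 0/1 assignments. The $a_i$ are integer polynomials of degree at most $n$, given by arithmetic expressions of size $O(n)$. A system of identities *defines* $P$ if, over every field, its multilinear solutions consist of $P$ alone.

### 4.1 Identities from a Join Tree

**Lemma 8.** *For an acyclic conjunctive query without self-joins, a system of at most $n$ identities defining $P$ can be computed in time polynomial in the query and the database.*

*Proof.* Call a tuple useful if it belongs to a witness. The useful tuples can be found in polynomial time by semijoins [22].

Root a join tree. In each non-root table, group the useful tuples by their values on the variables shared with the parent. The useful tuples of the root form one group. List the groups $B_1,\dots,B_g$ table by table, with children before parents. For $j<g$, let $B'_j$ be the useful tuples of the parent table that join with $B_j$. Let $\sigma_j$ set $B_1,\dots,B_j$ to 1, and put $z_j=\prod_{t\in B_j}(1-p_t)$. The system is

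$$G|_{\sigma_{j-1}}=(1-z_j)\,G|_{\sigma_j}+z_j\,G|_{\sigma_j,\ B'_j=0}\quad(j<g),\qquad G|_{\sigma_{g-1}}=1-z_g .$$

Read backwards, these identities determine $G$. We check that $P$ satisfies them.

Let $j<g$, and let the world $x$ contain $B_1,\dots,B_{j-1}$. Then $x$ contains all useful tuples of all tables strictly below the table of $B_j$. The subtree at that table meets the rest of the query only in variables shared with the parent. So two witnesses that use tuples of $B_j$ can exchange their parts on this subtree. It follows that $f(x)=f(x\cup B_j)$ whenever $x$ meets $B_j$.

A witness meets $B_j$ exactly when it meets $B'_j$. So if $x$ misses $B_j$, then $f(x)=f((x\cup B_j)\setminus B'_j)$.

Finally, a world containing $B_1,\dots,B_{g-1}$ satisfies $Q$ exactly when it meets $B_g$. Thus $P$ satisfies all the identities at boolean points. Both sides are multilinear, so they are equal as polynomials. ∎

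### 4.2 Identities from a Formula of Small Readability

Without a join tree, we use an averaging argument. It shows that every nonempty false world contains a tuple whose irrelevance has a short certificate.

**Lemma 9.** *From a read-$r$ formula $\Phi$ of degree at most $k$ for $f$, a system defining $P$ can be computed in time $(rn)^{O(rk^2)}$.*

*Proof.* Consider triples $(v,X,\mathcal N)$, where $v$ is a tuple, $X$ is a set of at most $rk^2$ other tuples, and $\mathcal N$ is a set of at most $r$ nodes of $\Phi$. The associated assignment $\sigma$ sets $X$ to 1. It sets to 0 every tuple outside $X\cup\{v\}$ that occurs below a node of $\mathcal N$.

Call the triple *valid* if each leaf labeled $v$ has an ancestor that is constant under $\sigma$. By monotonicity, this can be tested by evaluating $\Phi$ with all unassigned tuples 0 and again with all of them 1. For a valid triple, $f|_\sigma$ does not depend on $v$. Hence $P$ satisfies the following system:

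$$
\begin{aligned}
G(0,\dots,0)&=0,\\
G|_{w=1}&=1&&\text{for each witness }w,\\
G|_{\sigma,v=1}&=G|_{\sigma,v=0}&&\text{for each valid triple.}
\end{aligned}
$$

The formula has at most $2rn$ nodes, which gives the time bound.

*Claim. For every nonempty world $x$ with $f(x)=0$, there is a valid triple such that $v\in x$ and $x$ agrees with $\sigma$.*

Evaluate $\Phi$ on $x$. For each true node $\beta$, fix a set $C(\beta)\subseteq x$ that makes it true and has size at most its degree. For a leaf labeled $v\in x$, let $\alpha$ be its lowest false ancestor, and let $\beta$ be the child of $\alpha$ on the path to the leaf. Then $\beta$ is true, so $\alpha$ is a product. Call the leaf *needed* if $v\in C(\beta)$. Let $\mathcal N(v)$ be the set of nodes $\alpha$ arising from needed leaves labeled $v$. It has at most $r$ members.

A node $\alpha$ belongs to $\mathcal N(v)$ for at most $k$ tuples $v$, since the degrees of its children sum to at most $k$. Each leaf has at most $k-1$ product ancestors. Therefore

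$$\sum_{v\in x}\ \sum_{\alpha\in\mathcal N(v)}|x\cap\mathrm{Var}(\alpha)|\ \le\ k\sum_{\text{products }\alpha}|x\cap\mathrm{Var}(\alpha)|\ \le\ rk(k-1)|x|.$$

Choose $v\in x$ whose inner sum is at most $rk(k-1)$. Let $X$ be the union of the following sets:

- $(x\cap\mathrm{Var}(\alpha))\setminus\{v\}$, for each $\alpha\in\mathcal N(v)$;
- $C(\beta)$, for each leaf labeled $v$ that is not needed.

Then $v\notin X$ and $|X|\le rk(k-1)+rk=rk^2$. The world $x$ agrees with the assignment $\sigma$ of $(v,X,\mathcal N(v))$.

For a leaf that is not needed, $\beta$ is constantly true under $\sigma$. For a needed leaf, $\sigma$ fixes every variable of $\alpha$ other than $v$ to its value in $x$. Since $\alpha$ is false with $v=1$, it is constantly false. The triple is valid, which proves the claim.

Now let $G$ be a multilinear solution. It equals 1 on every true world and 0 on the empty world. For any other false world $x$, the claim gives $G(x)=G(x\setminus\{v\})$, which is 0 by induction on $|x|$. Thus $G=P$. ∎

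### 4.3 Algorithm Answer

A defining system lets us check an untrusted evaluator. The proof of the next lemma, in Appendix B, uses a standard low-degree test.

**Lemma 10.** *Suppose we are given $N$ identities defining $P$, a prime $q>4n$, a point $z\in\mathbb F_q^n$, an error bound $\gamma$, and oracle access to a function $g:\mathbb F_q^n\to\mathbb F_q$. There is a procedure Check, with expected time polynomial in $n,N,\log q,\log(1/\gamma)$, that rejects or returns a value. If $g=P$, it always returns $P(z)$. For every $g$, it returns a wrong value with probability at most $\gamma$.*

Let $D<2^L$ be the product of the denominators in $p$. Then $D\cdot P(p)$ is an integer in $[0,D]$. Choose the first $L$ primes that exceed $4n$ and do not divide $D$. They are among the first $6L$ primes, so each satisfies $q+1\le40L^2$. Their product exceeds $D$. The residues of $P(p)$ modulo these primes therefore determine $P(p)$.

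An evaluator for probabilities also evaluates $P$ over $\mathbb F_q$. Represent $z\in\mathbb F_q^n$ by integers from $0$ to $q-1$, and use the probabilities $z_t/(q+1)$. Since $q+1\equiv1\pmod q$, the rational answer reduces to $P(z)$.

Let $\mathcal A_1,\mathcal A_2,\dots$ enumerate all randomized programs.

> **Algorithm 2: Answer$(Q,I,p)$**
>
> 1. Compute a system defining $P$. Use Lemma 8 for part (1) of Theorem 2, and Lemma 9 applied to $\Phi_I$ for part (2).
> 2. For stages $i=1,2,\dots$ and each $j\le i$:
>    - For each chosen prime $q$, draw and fix $O(n\log q+\log L+i)$ random tapes. Define $g(z)$ by running $\mathcal A_j$ for $2^i$ steps with each tape on $(Q,I,z/(q+1))$, and reducing the majority answer modulo $q$. Use 0 if this is undefined.
>    - For each $q$, run Check on $g$ at the point $p\bmod q$, with $\gamma=1/(6i^3L)$.
>    - If none of these $L$ calls rejects, reconstruct the answer from the residues and return it.

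**Correctness.** Each $g$ is a fixed function once its tapes are drawn, so Lemma 10 applies. The probability that any call ever returns a wrong value is at most

$$\sum_{i\ge1}\frac{iL}{6i^3L}<\frac13.$$

This does not use (H).

**Time Complexity.** Let $N$ be the number of identities. Stage $i$ takes expected time $(2^iLN)^{O(1)}$. Fix $\mathcal A=\mathcal A_j$ of finite cost, and put $i_0=\max(j,\lceil\log\tau_{\mathcal A}\rceil)$.

At a stage $i\ge i_0$, the functions $g$ built from $\mathcal A_j$ equal $P$ at all points and for all chosen primes, except with probability $2^{-i}$. This follows from a Chernoff bound and a union bound. When it happens, the algorithm stops by the end of that stage. So the probability of reaching stage $i_0+t$ is at most $2^{-t(t+1)/2}$, and the expected time of Step 2 is

$$c_{\mathcal A}(LN\tau_{\mathcal A})^{O(1)}.\tag{3}$$

Exhaustive summation has finite cost on every input, so the algorithm always halts with probability 1.

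For part (1), Lemma 8 gives $N\le n$. For part (2), Corollary 1(2) shows that $\Phi_I$ is read-$r$ with $r\le c_{\mathcal A}\log^{c'}(L\tau_{\mathcal A})$. By Lemma 9, both Step 1 and (3) are bounded by $2^{c_{\mathcal A}\log^{c'+1}(L\tau_{\mathcal A})}$. Increasing the exponent to $c''=c'+2$ moves the dependence on $\mathcal A$ into a constant factor. This proves Theorem 2. ∎

## 5 Discussion of the Query-Answering Algorithm

**Data complexity.** Hypothesis (H) is used only to bound the readability of $\Phi_I$. Whenever a read-$r$ formula of bounded degree is available, the time is $c_{\mathcal A}(rn)^{O(r)}(L\tau_{\mathcal A})^{O(1)}$ unconditionally. For example, if all disjuncts of a fixed UCQ are hierarchical, the recursion in Lemma 3 gives $r=O(1)$. The overhead is then polynomial, even when the query is unsafe.

Small readability does not itself give tractability. Color the edges of each subdivided edge of $K_s^\ell$ alternately with two colors. Each color class is a forest of stars, so $f_{K_s^\ell}$ is a sum of two read-once functions. It is nevertheless hard by Lemma 7.

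**Combined complexity.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 2(1) extends neither to all conjunctive queries without self-joins nor to unions of acyclic ones.

In the first case, the program that always returns 0 is correct on every pair with no witness. An algorithm as in Theorem 2(1) would be fast on all those pairs. Running it with a polynomial time limit and all probabilities 1 would decide conjunctive query evaluation, which is NP-hard even without self-joins.

In the second case, take a DNF on $d$ variables, with no contradictory terms, and tables $R_i=\{0,1\}$ for $i\le d$. Turn each term into a query $R_1(c_1),\dots,R_d(c_d)$. Here $c_i$ is the truth value that the term requires, or a private variable if it requires none. The union has lineage $\prod_i(R_i(0)+R_i(1))$ exactly when the DNF is a tautology. These pairs form a tractable class. With all probabilities $1/2$, the answer is $(3/4)^d$ for tautologies and smaller otherwise. The same time limit argument would therefore decide tautology.

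**Comparisons with other algorithms.** Theorem 2 applies in particular to the classes handled by safe plans, read-once forms and bounded treewidth, although it does not improve their running times. One might hope that a general model counter already has a similar guarantee. The traces of DPLL-style counters with caching and component decomposition are decision-DNNFs. Beame, Li, Roy and Suciu [5] showed that these can be exponentially large for safe UCQs. Restricting the data produces the same gap without unions or self-joins.

**Proposition 1.** *There are a conjunctive query without self-joins and an infinite class of databases on which it is tractable, such that every decision-DNNF for the lineage on an $n$-tuple member has size $2^{\Omega(n^{1/4})}$.*

The construction is in Appendix C. Its query is unsafe, and tractability comes from an inclusion–exclusion cancellation built into the data.

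## 6 Related Work

The read-once algorithms of [18, 20] decide one sufficient condition for tractability. Amarilli, Bourhis and Senellart [1] study another, bounded treewidth. On arity-two signatures, they also construct a first-order query that is hard on every efficiently constructible class of unbounded treewidth. Amarilli and Monet [3] prove such hardness for weighted matchings. These lower bounds concern particular queries, whereas Corollary 1 applies to every UCQ through a parameter of its lineage. Recent d-DNNF lower bounds [23] apply to every non-hierarchical conjunctive query without self-joins, on databases constructed for the purpose.

Olteanu and Závodný [16] study the worst-case readability of query results under algebraic equivalence, and show that hierarchical queries have bounded readability. The factorization in Lemma 3 is this known construction. Theorem 1 relates readability to computational hardness on each individual database.

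Several ingredients of its proof have precedents. Lemma 1 is a simple relative of Füredi's delta-system method [9]. Extending atoms along functional dependencies is used in [15]. Lemma 4 adapts the hardness argument for non-hierarchical queries [7] and the iteration of a model along a path by Amarilli and Ceylan [2]. The use of mixing in expanders to find subdivisions without repeated labels follows Jiang, Letzter, Methuku and Yepremyan [11].

Universal search is due to Levin [13], and program checking to Blum and Kannan [6]. Algebraic checking of #P-hard functions goes back to Lund, Fortnow, Karloff and Nisan [14]. Barak [4] and Fortnow and Santhanam [8] combine checkers with universal search to obtain optimal algorithms for suitable complete problems. A general checker for #P does not suffice here, because it may ask about databases outside the tractable class. Lemmas 8 and 9 keep every call on the given database.

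## 7 Conclusions and Future Work

For every fixed UCQ, large readability of the lineage forces a subdivided clique as a restriction. Under (H), this makes polylogarithmic readability necessary for tractability, and yields one algorithm that is quasi-polynomial on all tractable classes. For acyclic conjunctive queries without self-joins, one algorithm is polynomial on all tractable classes without any assumption.

A structural dichotomy for queries and databases together remains open. Under (H), only lineages of polylogarithmic readability are left to classify. It is also open whether Theorem 2(2) holds with polynomial overhead or without (H), and whether an explicit inference method can replace universal search. By Proposition 1, such a method would have to go beyond decision-DNNFs.

## A Proofs from Section 3

**Proof of Lemma 5.** The volume of a vertex set is the sum of its weighted degrees. We use the constructive Cheeger inequality [21, 12] in the following form. In a connected weighted graph whose random walk has second largest eigenvalue $\lambda_2$, one can find in polynomial time a nonempty set $X$ with at most half the total volume and with boundary weight at most $2\sqrt{1-\lambda_2}\,\mathrm{vol}(X)$.

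Put $\phi=1/(8(1+\log(1/\eta)))$. Compute such a set in each component with an edge. If its boundary has weight at most $\phi\,\mathrm{vol}(X)$, delete the boundary and repeat.

Charge each deletion to the vertices of $X$, at most $\phi$ times the degree of each. When a vertex is charged, the volume of its component at least halves. A component with an edge has volume between $2\eta$ and $2$, so each vertex is charged at most $1+\log(1/\eta)$ times. The deleted weight is at most $2\phi(1+\log(1/\eta))=1/4$.

At the end, every component with an edge has $\lambda_2\le1-\phi^2/4$. Its two-step walk on the left side is reversible with stationary distribution $\pi\ge\eta$. All nontrivial eigenvalues of that walk lie in $[0,(1-\phi^2/4)^2]$. For even $\ell$, the spectral expansion gives

$$\left|\frac{\kappa_\ell(u,u')}{\pi(u')}-1\right|\le\frac{(1-\phi^2/4)^\ell}{\eta}.$$

This is at most $1/2$ when $\ell\ge4\phi^{-2}\ln(2/\eta)$. ∎

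**Proof of Lemma 7.** Let $\Gamma$ be a graph on the $s$ branch vertices. For each non-edge of $\Gamma$, give probability 0 to the inner vertices of the corresponding path. What remains is the subdivision of $\Gamma$. Let $d\le n$ be its number of inner vertices.

Give the branch vertices probability $1/2$ and the inner vertices probability $z/(1+z)$. Then

$$1-P=2^{-s}(1+z)^{-d}Z(z),$$

where $Z(z)$ sums, over all independent sets of the subdivision, $z$ raised to the number of inner vertices used. Interpolate $Z$ from $z=0,\dots,d$, and evaluate it at $-1$.

Fix the states of the two ends of one subdivided edge. Its contribution at $z=-1$ is the corresponding entry of $(EF)^{\ell-1}E$, where

$$E=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad F=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

We have $(EF)^3=-\mathrm{Id}$ and $\ell-1\equiv3\pmod6$, so this matrix is $-E$. Thus $Z(-1)$ is $(-1)^{|E(\Gamma)|}$ times the number of independent sets of $\Gamma$. ∎

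## B Proofs from Section 4

**Proof of Lemma 10.** For $x,h\in\mathbb F_q^n$, put

$$\Delta_g(x,h)=\sum_{i=0}^{n+1}(-1)^i\binom{n+1}{i}g(x+ih).$$

This vanishes when $g$ is a polynomial of total degree at most $n$. We use the following theorem of Rubinfeld and Sudan [19]. Let $q\ge n+2$ be prime. If $\Delta_g(x,h)\ne0$ with probability $\epsilon<1/(2(n+2)^2)$ for uniform $x,h$, then $g$ agrees with a polynomial $G$ of total degree at most $n$ on at least a $1-2\epsilon$ fraction of points.

First test $\Delta_g$ at $O(n^2\log(2/\gamma))$ random pairs, and reject on any nonzero value. If $\epsilon$ is not below the threshold, this rejects with probability at least $1-\gamma$. So assume it is below the threshold, and let $G$ be the resulting polynomial.

At any point $x$, a random $h$ gives

$$G(x)=-\sum_{i=1}^{n+1}(-1)^i\binom{n+1}{i}g(x+ih),$$

except with probability $2\epsilon(n+1)<1/4$, since each $x+ih$ is uniform. By taking majorities, we can make all the evaluations of $G$ below simultaneously correct with probability at least $1-\gamma/2$.

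Add to the system the $n$ identities

$$G=(1-p_t)G|_{t=0}+p_tG|_{t=1},$$

which say that $G$ is multilinear. Test each identity at $\lceil\log(2/\gamma)\rceil$ random points, and reject on any failure.

If $G\ne P$, the two sides of some identity differ by a nonzero polynomial of degree at most $2n<q/2$. Such a polynomial vanishes on fewer than half of all points. So all its tests pass with probability at most $\gamma/2$.

If no test fails, return $G(z)$. The total error is at most $\gamma$. When $g=P$, every test passes and every evaluation is correct. ∎

## C A Tractable Class with Large Decision-DNNFs

**Proof of Proposition 1.** The query has nine atoms. With indices modulo 3, they are

$$A_i(x_i,x_{i+1},u_i,a_i),\qquad B_i(x_i,x_{i+1},u_i,b_i)\qquad(i=1,2,3),$$

$$X(y),\qquad Y(y'),\qquad C(a_1,b_1,a_2,b_2,a_3,b_3,y,y').$$

Take a triangle with vertices colored $1,2,3$. Attach a new triangle along each side, giving each new vertex the missing color. The resulting graph has nine edges $e_1,\dots,e_9$ and four triangles. Let $\psi(Z_1,\dots,Z_9)$ say that all edges of some triangle are present.

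Exactly two sets of triangles cover all nine edges: the three outer ones, and all four. They have opposite signs in inclusion–exclusion. Hence the multilinear polynomial of $\psi$ has degree at most 8.

*The database.* Fix $d\ge1$. For each edge $e_j$ joining colors $i$ and $i+1$, written in that order, and each $u\in[d]^2$, include

$$\alpha_j(u)=A_i(e_j,u,\bot),\qquad\beta_j(u)=B_i(e_j,u,\bot).$$

Include $X(\bot)$, $Y(\bot)$ and $C(\bot,\dots,\bot)$, and write $c_\bot$ for their product. Using distinct new values, include $X$-tuples $\xi_0(u),\dots,\xi_9(u)$ for each $u$, and $Y$-tuples $r(v),t(v)$ for each $v\in[d]$. For $u=(v,v')$, consider the chain

$$r(v),\ \xi_0(u),\ \alpha_1(u),\ \beta_1(u),\ \xi_1(u),\ \dots,\ \alpha_9(u),\ \beta_9(u),\ \xi_9(u),\ t(v').$$

Call a consecutive pair a *link* unless it is $(\alpha_j(u),\beta_j(u))$. Complete each link to a witness as follows. Its two tuples fix some query variables. Extend the assignment to $x_1,x_2,x_3$ using a triangle of the graph. Give all remaining variables one new value, private to this link. Add the seven other tuples of this witness. Each of them contains the private value.

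*The lineage.* The $C$-tuple added for a link belongs to only one witness. It forces the private tuples and the $X$- and $Y$-tuples. If the link contains $\alpha_j(u)$ or $\beta_j(u)$, that tuple is forced by its private partner in the other table.

A witness using $C(\bot,\dots,\bot)$ chooses a triangle, and then a pair $\alpha_j(u),\beta_j(u)$ for each of its edges. Therefore

$$f=\Lambda+c_\bot\,\psi(h_1,\dots,h_9),\qquad h_j=\sum_u\alpha_j(u)\beta_j(u),$$

where $\Lambda$ is the disjunction of the completed links. The database has $n=\Theta(d^2)$ tuples.

*Tractability.* As integer-valued functions, $1-f=(1-\Lambda)(1-c_\bot\psi)$. Since $\psi$ has degree at most 8, it is a fixed integer combination of the products $\prod_{j\in J}(1-h_j)$ over proper subsets $J$ of $\{1,\dots,9\}$. The event $c_\bot$ is independent of the other events here. So it suffices to compute, for each proper $J$, the probability that the DNF $\Lambda+\sum_{j\in J}h_j$ is false.

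In this DNF, every chain is broken at an index outside $J$. The incidence graph of its terms and variables is therefore a forest. Dynamic programming on the forest computes the probability in polynomial time.

*Lower bound.* Set the private tuples and the three tuples of $c_\bot$ to 1. Name the 28 inner members of a chain $S_1(u),\dots,S_{28}(u)$. The restricted lineage is a boolean combination of the 29 functions

$$\sum_{v,v'}r(v)S_1(v,v'),\qquad\sum_uS_i(u)S_{i+1}(u)\quad(1\le i<28),\qquad\sum_{v,v'}S_{28}(v,v')t(v').$$

It applies $\psi$ to nine of them and takes the disjunction with the other twenty, so it depends on all 29.

Theorem 3.4 of the arXiv version of [5] states that, for a chain of fixed length, any boolean combination depending on all these functions requires decision-DNNFs of size $2^{\Omega(\sqrt d)}$. Restriction does not increase decision-DNNF size. The bound $2^{\Omega(n^{1/4})}$ follows. ∎
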